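# Doubly Exponential and Ackermannian Estimates of the Number of Iterations for the Fully Integer Gomory Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable integer programs whose initial tableau has $r$ nonbasic variables and entries bounded by $q$. For every rule of choosing the source row, the fully integer Gomory algorithm can need $2^{q^{r-c}}$ iterations, where $c$ is an absolute constant, $r\ge c$ and $q\ge2$. This raises Finkelstein's estimate by an exponential. For the rule that takes the first violated row, and $r\ge11$, $q\ge4$, the worst case is bounded below and above by Ackermann functions. It has no primitive recursive bound.

**1.** The fully integer Gomory algorithm $^{(1)}$, called Gomory's third algorithm in $^{(2)}$, owes its finiteness to lexicographic descent, which says little about the length of a run. Finkelstein $^{(3)}$ constructed solvable problems on which it needs exponentially many iterations in the number of variables, however the source rows are chosen. For a fixed number of variables his estimate is polynomial in the coefficients. We know of no stronger lower estimate for this algorithm. Slow examples in fixed dimension for Gomory's *fractional* method appear in $^{(4,5)}$, and $^{(6)}$ surveys iteration estimates for cutting-plane methods.

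Below, Finkelstein's estimate is replaced by a doubly exponential one, again for every choice of rows (Theorem 1). For the first-row rule the growth is shown to be Ackermannian (Theorem 2). We also estimate the numbers that occur in the tableaux (Theorem 3).

**2.** The problem is to maximize $x_0$ subject to $x_1,\dots,x_n\ge0$. The *rows* $x_i$ are integer affine functions on the lattice $\mathbb Z^r$ of the initial nonbasic variables, and these variables are among the rows. We write $R[d]$ for the linear part of a row $R$ evaluated at a vector $d$.

A simplex tableau is given by a lattice point $p$ and a lattice basis, whose elements we call *columns*. Its entries are the numbers $R(p)$ and $-R[d]$. The *leading row* of $d$ is the first row with $R[d]\ne0$, and $d$ is *positive* if $R[d]<0$ there. A column is *higher* than another if its leading row comes earlier. A tableau is *$l$-normal* if all its columns are positive.

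An iteration chooses a *violated* row, that is, some $R=x_i$, $i\ge1$, with $R(p)<0$. Among the columns with $R[d]>0$ it takes the lexicographically least, $d^*$, so that $d-d^*$ is positive for the others. It then makes the replacement

$$p\to p+\lceil -R(p)/\lambda\rceil d^*,\qquad d\to d-\lceil R[d]/\lambda\rceil d^*\quad(d\ne d^*),\tag{1}$$

with the least $\lambda\ge R[d^*]$ that preserves $l$-normality. The cut is not kept as a row. Every feasible integer point remains in the cone with apex $p$ spanned by the columns.

As in $^{(3)}$, a *$G_3$-algorithm* is this procedure with an arbitrary rule for choosing the violated row. The *first-row rule* takes the violated row of least index.

**3.** All iterations in our examples are identified by the following observation. Bold letters denote unit vectors of coordinates.

**Lemma 1.** *Let $R$ be the chosen row and let $d^*$ be a column with $\lambda=R[d^*]>0$. Suppose that (1) leaves positive every other column with $R[d]>0$; this is automatic for columns higher than $d^*$. Then the iteration is (1) with this $d^*$ and $\lambda$. Columns with $-\lambda<R[d]\le0$ do not change, and columns higher than $d^*$ keep their leading rows.*

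*If $d^*=\mathbf z$ and $R=\lambda z-\psi$, where $\psi$ does not involve $z$, the iteration is the assignment*

$$z(p):=\lceil\psi(p)/\lambda\rceil,\qquad z[d]:=\lfloor\psi[d]/\lambda\rfloor\quad(d\ne\mathbf z).\tag{2}$$

*Proof.* If $d\ne d^*$ and $R[d]>0$, then $d-\kappa d^*$ is positive for some $\kappa\ge1$, so $d-d^*$ is positive. Columns with $R[d]\le0$ receive a nonnegative multiple of $d^*$. Hence $d^*$ and $\lambda$ are the prescribed ones. The rest is read off from (1). ∎

**4.** Following $^{(3)}$, let $K'(r,q)$ be the class of solvable problems whose initial tableau is $l$-normal, has $r$ nonbasic variables, and has largest entry $q$ in absolute value. For a given $G_3$-algorithm, let $I'(r,q)$ be the supremum of the number of iterations over this class. The main theorem of $^{(3)}$ states that

$$I'(r+1,q)\ge (q^{r-2}+r-2)/r+1\qquad(q\ge2,\ r\ge3).$$

Define $\mathrm{Ack}_1(x)=2x$ and $\mathrm{Ack}_{k+1}(x)=\mathrm{Ack}_k^{(x)}(1)$, where the upper index denotes iteration. Thus $\mathrm{Ack}_2(x)=2^x$, and $\mathrm{Ack}_3(x)$ is a tower of $x$ twos.

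We may always increase $r$ without changing a run, by adding variables that occur only in their own rows and, with coefficient $-1$, in $x_0$.

**5. Theorem 1 (main).** *There is an absolute constant $c$ such that, for every $G_3$-algorithm,*

$$I'(r,q)\ge 2^{\,q^{\,r-c}}\qquad(q\ge2,\ r\ge c).\tag{3}$$

*Moreover, for every $G_3$-algorithm,*

$$I'(r,q)\ge 2^{\,q/14}\qquad(q\ge1300,\ r\ge80).\tag{4}$$

The constant $c$ obtained below is large. By (4), already with 80 variables no choice of rows makes the algorithm pseudopolynomial.

**Theorem 2.** *For the first-row rule, $q\ge4$ and $r\ge11$,*

$$\mathrm{Ack}_{\lfloor (r+1)/6\rfloor}(q)\ \le\ I'(r,q)\ \le\ \mathrm{Ack}_{r+2}\big(((r+1)q)^{r+3}\big).\tag{5}$$

*In particular, $I'(r,4)$ is finite but is not bounded by any primitive recursive function of $r$.*

**6.** The proof of Theorem 1 rests on a problem $T(N)$ with 80 variables. A cyclic system of rows acts as a clock for $N$ steps. During this time the point $p$ stays small, while certain entries of four idle columns double in every cycle. These columns then form a second cyclic system, which runs for a time proportional to their size.

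Two devices come from $^{(3)}$: rows that keep violating one another while their pivot columns stay fixed, and an extra expensive column that makes the problem solvable. Our cyclic systems perform the familiar borrowing moves of the chip-firing game on a cycle.

**7. Problem $T(N)$.** The lattice has coordinates $s,e,f,g,u_a,y_i,v_i,w_{ab}$, where $1\le a\le14$, $1\le i\le3$, $1\le b\le4$. The index $a$ is taken modulo 14. Put

$$Y=\sum y_i,\quad V=\sum v_i,\quad W=\sum w_{ab},\quad Z=3-Y,$$

$$\varphi_1=1-e+u_{14}-u_1,\qquad \varphi_a=u_{a-1}-u_a\quad(a\ge2),$$

$$h_i=3v_i-V-g,\qquad h_4=3g.$$

Note that $h_1+h_2+h_3+h_4=0$. The objective is $x_0=-s$. It is followed by seven *ordering rows*:

$$P=N(1-e)-\sum u_a,\quad 1-e,\quad 2-f,\quad 1-g,\quad Z,\quad Z-V,\quad 4-W.$$

Next come the rows $4R+Z$, where $R$ runs over the functions

$$\begin{aligned}
A_{ab}&=w_{ab}+3-4\varphi_a,\\
B_{ab}&=w_{ab}\qquad(a=1,13),\\
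B_{ab}&=5w_{ab}-w_{14,b}+1\qquad(2\le a\le12),\\
B_{14,b}&=11w_{14,b}-10(w_{2b}+\dots+w_{12,b})-55h_b+10,\\
C_a&=\varphi_{a+1}-\varphi_a+4-W,\\
F&=2f-2V-W+4-5e.
\end{aligned}$$

Then come the rows

$$L_i=2y_i-f+300(1-e-w_{14,i}),$$

$$J=f+1-Y+150(1-e-w_{14,4}),\qquad H=2g+s+1-f,$$

and the redundant rows $y_i+1$. Last come the initial nonbasic variables

$$s,\ e,\ f,\ g,\ u_a,\ y_i,\ v_i,\ w_{ab}+Z.$$

The initial point has all $w_{ab}=-3$ and the other coordinates zero. The initial columns are the unit vectors, except that the $y_i$-column is $\mathbf y_i+\sum\mathbf w_{ab}$. All are positive. Columns keep their names during the run.

If $0\le Z(p)\le3$, the row $4R+Z$ is violated exactly when $R(p)<0$. Suppose also that $Z[d]\in\{0,-1\}$ for all columns and $Z[d^*]=0$. Then (1) gives the same result for $4R+Z$ with $\lambda=4R[d^*]$ as for $R$ with $\lambda=R[d^*]$. These conditions hold whenever such a row is used below, so we speak simply of the row $R$. The term $Z$ matters only in Lemma 4.

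Fix an arbitrary $G_3$-algorithm.

**Lemma 2.** *For $0\le\nu\le N$ the run passes through the following tableau $S_\nu$, where $a\equiv\nu+1\pmod{14}$.*

*(a) $p=\mathbf u_1+\dots+\mathbf u_\nu+\sum_b\mathbf w_{ab}$.*

*(b) The $w$-columns are unit vectors. Apart from $w$-coordinates, the $e$-column is $\mathbf e-\mathbf u_1-\dots-\mathbf u_\nu$ and every other column is its unit vector.*

*(c) Every column $d$ other than a $w$-column satisfies*

$$w_{ab}[d]=4\varphi_a[d],\qquad w_{a'b}[d]=\pi_{a'}h_b[d]\quad(a'\ne a).$$

*Initially $\pi_1=\dots=\pi_{13}=0$ and $\pi_{14}=5$. Passing from $S_\nu$ to $S_{\nu+1}$ changes only $\pi_a$:*

$$\pi_a:=0\ \ (a=1,13),\qquad \pi_a:=\pi_{14}/5\ \ (2\le a\le12),\qquad \pi_{14}:=2\pi_{14}+5.\tag{6}$$

*Proof.* Every point met in this proof has $s=e=f=g=y_i=v_i=0$, $u\ge0$ and $\sum u_a\le N$. One $\varphi_a$ equals 1 and the rest vanish. Each $w_{ab}$ lies in $\{-3,0,1\}$ and equals 1 only if $\varphi_a=1$. Substitution shows that at such a point:

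- $A_{ab}$ is violated exactly when $\varphi_a=1$ and $w_{ab}\ne1$;
- $B_{ab}$ can be violated only when $w_{ab}=-3$;
- $C_a$ is violated exactly when $\varphi_a=1$ and $W=4$;
- no other row is violated.

All other columns are higher than the $w$-columns. An iteration with $A_{ab}$ or $B_{ab}$ is therefore the assignment (2) to $w_{ab}$, and it leaves the $w$-columns unchanged. The row $A_{ab}$ sets $w_{ab}(p)=1$, and in every use below $B_{ab}$ sets $w_{ab}(p)=0$.

At the start, no $C_a$ is violated until $A_{1b},B_{2b},\dots,B_{14,b}$ have been used for every $b$. The row $B_{1b}$ may be used before $A_{1b}$, which then overwrites its effect. The row $B_{14,b}$ has value at least 7 until $B_{2b},\dots,B_{12,b}$ have all been used, and then has value $-23$. Since $\lfloor1/5\rfloor=0$, the assignments remove the initial $w$-coordinates of the $y$-columns. Thus every admissible order leads to $S_0$.

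In $S_\nu$ only $C_a$ is violated, and $C_a(p)=-1$. On the $w$-columns $C_a[d]=-1$. On the others, (c) and $\sum h_b=0$ give

$$C_a[d]=\varphi_{a+1}[d]-17\varphi_a[d].$$

This equals $18,-17,-1,17$ on the columns of $u_a,u_{a-1},u_{a+1},e$ respectively, and zero on the rest.

Let $\nu<N$. The $e$-column minus the $u_a$-column has coefficient $\nu+1-N\le0$ in $P$ and $-1$ in $1-e$, so it is positive. By Lemma 1, the iteration adds the $u_a$-column to $p$, subtracts it from the $e$-column, and changes nothing else.

Now $w_{ab}(p)=-3$ and $\varphi_{a+1}(p)=1$. Exactly the eight rows $B_{ab}$, $A_{a+1,b}$ are violated, and no other row is violated until all eight have been used. Their order is immaterial, because $B_{ab}$ does not involve $w_{a+1,b}$. Formula (2) gives (c) and (6). For $a=14$ we use here that $\pi_2=\dots=\pi_{12}=\pi_{14}/5$ at that moment. ∎

**Lemma 3.** *The problem $T(N)$ is solvable. There are integers $m\ge2^{N/14-1}$, $\pi_{14}=5m$, $0\le\pi_a\le m$ $(a\le13)$ and $M=750m$ such that the run reaches the following tableau.*

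*(a) The point $p$ has $v_1=v_2=v_3=0$ and satisfies*

$$s=u_a=0,\quad e=g=1,\quad f=2,\quad w_{ab}=\pi_ah_b,\quad y_i=1+Mh_i.\tag{7}$$

*(b) The $v_i$-column $D_i$ increases $v_i$ by 1, fixes the other two $v$-coordinates, and preserves (7).*

*(c) The $w_{ab}$-columns with $a\le13$ are unit vectors. All remaining columns are higher than the $D_i$.*

*Proof.* In $S_N$ the $e$-column has coefficient zero in $P$, so the $u$-columns are higher than it. The row $C_a$ therefore adds the $e$-column to $p$ and changes only $u$-columns. Now $u=0$, $e=1$, all $\varphi$ vanish, and $w_{ab}=-3$ for the current index $a$. The four rows $B_{ab}$ are the only violated rows until all four have been used; note that $F=-W-1$.

After them $p=\mathbf e$, and (6) has been applied $N+1$ times in all. Hence $\pi_{14}=5m$ with $m=2^{\lfloor(N+1)/14\rfloor+1}-1$, and $0\le\pi_a\le m$ for $a\le13$.

The columns of $s,u_a,e$ are higher than all later pivot columns, so by Lemma 1 we may ignore them. The columns of $f,y_i,w_{ab}$ are unit vectors. The $v_i$-columns $D_i$ and the $g$-column $D_0$ are unit vectors apart from the coordinates $w_{ab}[d]=\pi_ah_b[d]$. The following stages are forced, since in each only the rows named are violated.

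*First, $F(p)=-1$.* The coefficients of $F$ are $2$ on $\mathbf f$, $-2$ on $D_1,D_2,D_3$, $-1$ on the $w$-columns, and zero on the rest. The iteration makes $f(p)=1$ and adds $\mathbf f$ to $D_1,D_2,D_3$. These become higher than the $y$-columns.

*Second, $L_1(p)=L_2(p)=L_3(p)=-1$.* In any order, these rows perform the assignments

$$y_i(p):=1,\qquad y_i[d]:=\lfloor f[d]/2+150w_{14,i}[d]\rfloor=150w_{14,i}[d].$$

Meanwhile $Z(p)\ge0$, and $J(p)=2-Y(p)$ becomes negative only after all three.

*Third, $J(p)=-1$.* Since $\sum h_b=0$, the coefficients of $J$ are $1$ on $\mathbf f,D_1,D_2,D_3$, negative on the columns of $y_i$ and $w_{14,b}$, and zero on the rest. The vector $D_i-\mathbf f$ has $f=g=Y=0$ and $V=1$, so it is positive, with leading row $Z-V$. By Lemma 1 the pivot column is $\mathbf f$. The iteration makes $f(p)=2$, removes $\mathbf f$ from $D_1,D_2,D_3$, and gives the columns of $y_i$ and $w_{14,b}$ the leading row $2-f$.

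*Fourth, $H(p)=-1$.* The point $p+\mathbf s$ is feasible, which proves solvability. We have $H[D_0]=2$, and $H$ vanishes on every other column not higher than $D_0$. The iteration adds $D_0$ to $p$, and (a)–(c) follow. ∎

**Lemma 4.** *From the tableau of Lemma 3 the run makes at least $90m\ge2^{N/14}$ further iterations.*

*Proof.* Consider a point satisfying (7), with $v_i\ge0$, $h_1,h_2,h_3\le1$ and $V\le275m$. The point of Lemma 3 is of this kind. Since $h_1+h_2+h_3=-3$, we have $|h_b|\le5$ and

$$Z=2250m,\quad W=0,\quad |w_{ab}|\le25m,\quad L_i=J=0,\quad H=1.$$

Further, $C_a=4$ and $F=3-2V\ge-550m$. The functions $A_{ab}$, and $B_{ab}$ for $a\le13$, are at least $-25m$. Finally,

$$B_{14,b}=\big(55m-55-10(\pi_2+\dots+\pi_{12})\big)h_b+10\ge-550m.$$

Thus all rows $4R+Z$, the rows $w_{ab}+Z$ and the ordering rows are satisfied. The violated rows are exactly $y_i$ and $y_i+1$ with $h_i\le-1$, and there is such an $i$.

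Either row has coefficient $2M$ on $D_i$, $-M$ on the other two $v$-columns, and zero on the unit $w$-columns. The remaining columns are higher. The iteration therefore preserves (b) and (c), and adds $D_i$ to $p$ at most three times. The new value of the row lies in $[0,2M)$, so again $h_i\le1$, while the other two of $h_1,h_2,h_3$ decrease. Since $V$ grows by at most 3, the argument applies at least $90m$ times. ∎

Apart from the two entries $N$ in $P$, the initial tableau of $T(N)$ does not depend on $N$. Its largest other entry is 1231, the initial value of $4B_{14,b}+Z$. Taking $N=q$ proves (4).

**8.** To prove (3), we exchange large entries for additional variables.

**Lemma 5.** *There is an absolute constant $c_0$ such that, for $q,k\ge2$, some problem in $K'(k+c_0,q)$ forces every $G_3$-algorithm, after an initial stage, through the iterations of Lemmas 2–4 with $N=q^{k-1}$.*

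*Proof.* Let $t_1,\dots,t_{80}$ be the initial nonbasic variables of $T(N)$. Write each row other than $x_0$, $P$ and the $t_j$ as $R=R_0+\sum R_jt_j$. Fix an integer $\Delta$, independent of $N$, with $\Delta\ge|R_0|+2\sum|R_j|$ for all these rows.

Introduce new nonbasic variables $\xi_1,\dots,\xi_\mu$ and linear forms $\delta_1,\dots,\delta_\mu$, in the order of the table.

| Variable $\xi$ | Range | Form $\delta$ |
|---|---|---|
| $\tau_i$ | $1\le i\le k$ | $\tau_i-(q-1)(\tau_{i+1}+\dots+\tau_k)+e$ |
| $\alpha_\nu$ | $1\le\nu\le3\Delta$ | $\alpha_\nu$ |
| $t_{j\nu}$ | $1\le j\le80,\ 1\le\nu\le\Delta$ | $t_{j\nu}-t_j$ |
| $\beta_\nu$ | $1\le\nu\le\Delta$ | $\beta_\nu-\omega$ |
| $\omega$ | | $\omega$ |

Put $\delta_0=1$ and $\varepsilon_i=\delta_i-\delta_{i-1}$. In particular, $\varepsilon_i=q\tau_i-\tau_{i-1}$ for $2\le i\le k$. Replace $P$ by $P'=\tau_1-\sum u_a$, and each $R$ by

$$R'=\sum_j\operatorname{sgn}(R_j)\Big(t_j+\sum_{\nu<|R_j|}t_{j\nu}\Big)+\sum_{\nu\le\gamma}\alpha_\nu-\sum_\nu\beta_\nu,$$

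where $\gamma=2\Delta+R_0-\sum_j(R_j-\operatorname{sgn}R_j)$. Then $\Delta+\sum|R_j|\le\gamma\le3\Delta$.

The new objective is $-s-\omega-\sum\alpha_\nu-\sum\beta_\nu$. It is followed by the rows $1-\delta_k,\dots,1-\delta_1$, the seven replaced ordering rows, and the rows $1-\delta_i$ for $i>k$. After them come the other $R'$, all $\varepsilon_i$, and all the variables. The largest entry is $q$. The ordering rows of $T(N)$ have no positive coefficient in the $t_j$, and it follows that the new tableau is $l$-normal.

On the subspace $\varepsilon_1=\dots=\varepsilon_\mu=0$ we have

$$\tau_i=q^{k-i}(1-e),\quad \alpha_\nu=\omega=1,\quad \beta_\nu=2,\quad t_{j\nu}=t_j+1.\tag{8}$$

Hence $P'=P$ and $R'=R$ there, and the new problem is solvable.

We claim that iteration $i\le\mu$ exchanges the nonbasic variable $\xi_i$ for $\varepsilon_i$. Suppose this holds before iteration $i$. At the current point, $t=0$, $\xi_i=\dots=\xi_\mu=0$, $\delta_1=\dots=\delta_{i-1}=1$, and the later forms vanish. The earlier $\xi$ are positive, and equal 1 unless they are among the $\tau$. Every $R'$ is nonnegative, by the lower bound on $\gamma$ and because the $\alpha_\nu$ precede the $t_{j\nu}$ and $\beta_\nu$. So the only violated row is

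$$\varepsilon_i=\delta_i-1-\varepsilon_1-\dots-\varepsilon_{i-1}.$$

Its positive coefficients are 1 on $\xi_i$ and, if $i\le k$, 1 on $e$. After the exchange the $e$-column is still positive. For $i<k$ its leading coefficient is $-1$ in $1-\delta_k$, and for $i=k$ it is $-q^{k-1}$ in $P'$. Lemma 1 with $\lambda=1$ proves the claim.

After $\mu$ iterations, the point and the $t$-columns form the initial tableau of $T(N)$ inside the subspace (8). Each $\varepsilon$-column increases $\omega$ and decreases no $\alpha_\nu$ or $\beta_\nu$, so its leading row is the objective. It is thus higher than every pivot column of Lemmas 2–4. Those lemmas decide positivity using only the objective and the ordering rows. By (8), the only additional rows that can be violated during them are copies of $y_i+1$. Hence the lemmas apply unchanged. ∎

Since $q^{k-1}/14\ge q^{k-5}$, we obtain (3) with $c=c_0+5$. Theorem 1 is proved.

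**9.** We turn to the lower estimate in Theorem 2. Here the clock drives a counter with $k$ digits. A digit that runs out is refilled in proportion to the total time elapsed.

**Problem $T^*$.** The notation of §§7–8 is no longer in force. The $6k+5$ initial nonbasic variables are $s,u_0,u_1,u_2,u_3$ and $z_j,l_j,e_j,w_{j1},w_{j2},w_{j3}$ for $1\le j\le k$. For $a=1,2,3$ put

$$z_{k+1}=u_3,\qquad \varphi_0=\varphi_4=1+u_3-u_0,\qquad \varphi_a=u_{a-1}-u_a,$$

$$W_j=w_{j1}+w_{j2}+w_{j3},\qquad \sigma_{ja}=3w_{ja}-W_j,$$

and define

$$\begin{aligned}
P_0&=q-z_1, & P_j&=3-3l_j-z_{j+1},\\
E_j&=2e_j-z_j+1, & L_j&=3l_j-z_{j+1}-2W_j+2,\\
B_{j1}&=2\sigma_{j1}+3-E_j, & B_{ja}&=\sigma_{ja}+1\quad(a=2,3),\\
C_0&=\varphi_1-\varphi_0+s, & C_a&=\varphi_{a+1}-\varphi_a,\\
A_{ja}&=\sigma_{ja}+2-4\varphi_a.
\end{aligned}$$

The objective is $-s$. The other rows come in this order:

$$P_0,\dots,P_k;\quad 3+3u_3-u_0-u_1-u_2;\quad \text{all }1-E_j;\quad \text{all }1-W_j;$$

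$$\text{all }B_{ja};\quad \text{all }A_{ja};\quad C_1,C_2,C_3;\quad \text{all }E_j,L_j;\quad C_0;\quad \text{the variables}.$$

The tableau is $l$-normal and the point $\mathbf s$ is feasible. So $T^*\in K'(6k+5,q)$ for $q\ge4$. The $s$-column is higher than all others, and we ignore it.

Call a tableau *at rest after $\rho$ rounds* if the following hold.

(a) The $z_j$-column is $D_j=\mathbf z_j-\beta_j\mathbf l_j-\rho(\mathbf w_{j1}+\mathbf w_{j2}+\mathbf w_{j3})$ for some integer $\beta_j$. The other columns are unit vectors.

(b) At $p$ we have $s=0$, $u_0=\dots=u_3=\rho$, $\sigma_{ja}=0$, $W_j\le0$, $E_j\in\{0,1\}$ and $L_j\in\{0,1,2\}$.

(c) At $p$ each $\theta_j=(P_j-L_j-1)/6$ is a nonnegative integer.

The initial tableau is at rest, with $\rho=0$, $L_j=2$ and $\theta_j=0$.

**Lemma 6.** *Under the first-row rule, a tableau at rest after $\rho-1$ rounds with $z_1\le q$ leads to a tableau at rest after $\rho$ rounds. Each $z_j$ increases by 0 or 1 in a round. Its first increase occurs in the round of the third increase of $z_{j+1}$. If it increases in round $\rho$, its next increase occurs after exactly $3\rho$ further increases of $z_{j+1}$.*

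*Proof.* The first violated row is $C_0$. Each row $C_a$, $0\le a\le3$, has coefficient 2 on the $u_a$-column and $0$ or $-1$ on the others. Its value when used is $-1$, so it only adds that column to $p$. After $C_0$, three stages occur for each of $a=1,2,3$ in turn.

First, every $A_{ja}$ has value $-2$ and is used. By (2), $w_{ja}(p)$ grows by 1, and the $u_a$-column receives $w_{ja}$-coordinate $-2$. Now $\sigma_{ja}=2$, the other two $\sigma_{j\cdot}$ equal $-1$, and $W_j\le1$. No earlier row becomes violated.

Second, $C_a$ is used. Now $\sigma_{ja}=-2$ and the other two equal 1. For $a=3$ this step lowers $P_k$ by 1, but $P_k\ge1$ beforehand by (c).

Third, every $B_{ja}$ is violated and is used. This restores $w_{ja}(p)$. With $\{a,a',a''\}=\{1,2,3\}$, it assigns to $w_{ja}[d]$ the integer part of

$$\tfrac12\big(w_{ja'}[d]+w_{ja''}[d]\big)+\begin{cases}\tfrac14E_j[d],&a=1,\\0,&a=2,3.\end{cases}$$

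Since $E_j[D_j]=-1$, the coordinate $w_{ja}[D_j]$ becomes $-\rho$. The columns other than the $z$-columns are again unit vectors.

After these stages (a) holds for $\rho$, and each of $u_0,\dots,u_3$ has grown by 1. The rest of $p$ is as before. It remains to follow the effect of a unit increase of $z_{j+1}$, beginning with $j=k$.

Such an increase lowers $P_j$ and $L_j$ by 1, and $P_j$ stays nonnegative. If $L_j$ becomes $-1$, this row is used. Its coefficients are $3$ on $\mathbf l_j$, $6\rho-3\beta_j$ on the higher column $D_j$, and $0$, $-1$ or $-2$ elsewhere. The iteration adds $\mathbf l_j$ to $p$ and sets $\beta_j=2\rho$. Thus $L_j=2$, and $\theta_j$ drops by 1.

If now $\theta_j=-1$, then $P_j=-3$ and this row is used. Its coefficients are $6\rho$ on $D_j$ and between $-3$ and $0$ elsewhere. The iteration only adds $D_j$ to $p$. This increases $z_j$ by 1, decreases $W_j$, preserves $L_j$ and the $\sigma_{ja}$, and makes $\theta_j=\rho-1$. If $E_j$ becomes $-1$, an iteration with that row adds $\mathbf e_j$ to $p$, makes $E_j=1$, and changes no column.

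If $z_j$ has increased and $j>1$, the same argument applies to $j-1$. All these rows precede $C_0$, so the tableau comes to rest before the next round. Finally, $\theta_j$ drops at every third increase of $z_{j+1}$, which gives the stated timing. ∎

**Lemma 7.** *The first-row rule makes at least $\mathrm{Ack}_{k+1}(q)$ iterations on $T^*$.*

*Proof.* Let $\rho_j(\nu)$ be the round in which $z_j$ reaches $\nu$. Lemma 6 applies at least until $z_1=q$, and gives

$$\rho_{k+1}(\nu)=\nu,\qquad \rho_j(1)=\rho_{j+1}(3),\qquad \rho_j(\nu+1)\ge\rho_{j+1}\big(3\rho_j(\nu)\big).$$

Hence $\rho_k(\nu)\ge3^\nu\ge\mathrm{Ack}_2(\nu)$. Induction on $\nu$ shows that $\rho_{j+1}\ge\mathrm{Ack}_i$ implies $\rho_j\ge\mathrm{Ack}_{i+1}$. Thus $\rho_1(q)\ge\mathrm{Ack}_{k+1}(q)$. ∎

Taking $k=\lfloor(r-5)/6\rfloor$ gives the left inequality in (5).

**10.** The right inequality makes Gomory's finiteness proof quantitative. The method is the standard one for descending sequences of controlled growth; see $^{(7)}$.

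**Lemma 8.** *For $r\ge11$ and $q\ge4$, the first-row rule solves every problem in $K'(r,q)$ within $\mathrm{Ack}_{r+2}\big(((r+1)q)^{r+3}\big)$ iterations.*

*Proof.* An integer system $Ax\le b$ in $r$ variables that has an integer solution has one with coordinates at most $(r+1)\Delta$ in absolute value, where $\Delta$ is the largest absolute subdeterminant of $[A\ b]$ ($^{(8)}$, Theorem 17.1). Here $\Delta\le(r+1)!\,q^{r+1}$. This solution lies in every cone of the run. Therefore $x_0(p)>-Q_0$ throughout, where $Q_0=2((r+1)q)^{r+2}$.

Put $Q_{t+1}=Q_t^2$. By (1) and $\lambda\ge1$, all entries after $t$ iterations are less than $Q_t$ in absolute value. Each iteration increases its source row and lexicographically decreases $(x_0,\dots,x_n)$.

Let $i_1<\dots<i_r$ index the rows whose linear parts are independent of all earlier ones. A *$k$-block* is a finite interval of times on which $x_{i_1},\dots,x_{i_{r-k}}$ are constant. We claim that every $k$-block $[t,t']$ satisfies

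$$4Q_{t'+1}\le\mathrm{Ack}_{k+2}(4Q_t).$$

A $0$-block is a single moment, and $4Q_t^2\le2^{4Q_t}$.

Let $k\ge1$ and $i=i_{r-k+1}$. On the block, all rows before $x_i$ are constant and $x_i$ does not increase. If $i\ge1$ and $x_i<0$, the next iteration increases a row of index at most $i$, so the block ends. If $i=0$, then $x_i>-Q_0$. In either case $x_i$ takes at most $2Q_t$ values, so the block splits into at most $2Q_t$ consecutive $(k-1)$-blocks. By induction,

$$4Q_{t'+1}\le\mathrm{Ack}_{k+1}^{(2Q_t)}(4Q_t)\le\mathrm{Ack}_{k+1}^{(4Q_t)}(1)=\mathrm{Ack}_{k+2}(4Q_t),$$

where we used $4Q_t\le\mathrm{Ack}_{k+1}^{(2Q_t)}(1)$.

Every finite initial part of the run is an $r$-block. Since $Q_{t'+1}>t'$ and $4Q_0\le((r+1)q)^{r+3}$, the lemma follows. ∎

Theorem 2 is proved. For example, $k=3$ and $q=4$ give a solvable problem with 23 nonbasic variables and entries at most 4. On it the first-row rule makes at least $\mathrm{Ack}_4(4)$ iterations, a tower of 65536 twos.

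**11.** In $^{(3)}$ it was also shown that entries of order $q^{r-2}/r$ can occur during a run. The tableau of Lemma 3 contains the entry $M\ge2^{N/14}$, so Lemma 5 gives the following.

**Theorem 3.** *For $q\ge2$ and $r\ge c$ there is a problem in $K'(r,q)$ on which every $G_3$-algorithm produces a tableau entry of absolute value at least $2^{q^{r-c}}$.*

We do not know whether some choice of rows guarantees a doubly exponential upper estimate, or which Ackermann index between $\lfloor(r+1)/6\rfloor$ and $r+2$ is the true one in (5).
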